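# The Price of Empirical-Bernstein Oracle Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the PAC-Bayes-Empirical-Bernstein bound of Tolstikhin and Seldin gives a learner whose excess loss scales with the standard deviation $\sigma$ of the comparator's loss, and is nearly $1/n$ when $\sigma=0$. This learner depends on the confidence level $\delta$. We show that no algorithm returning a Gibbs rule can remove the dependence. For i.i.d. data, losses in $[0,1]$, and $N$ hypotheses with $\ln N\le n$, the corresponding oracle inequality holds for all $\delta$ at once only after multiplication by a factor of order $(n/\ln N)^{1/4}$, and this order is attained. In expectation, the best leading term compatible with the fast rate at $\sigma=0$ is $\sigma\sqrt{\Lambda/n}$, where $\Lambda=2\ln N+\ln(n\sigma^2)$, provided $\ln\ln n\ll\Lambda\ll n\sigma^2$. Both results follow from a finite-sample lower bound and a matching family of PAC-Bayesian learners. For classes of fixed size in the moderate-deviation regime, we give a necessary and sufficient condition for a variance-dependent oracle inequality to be attainable.

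## 1 Introduction

A PAC-Bayesian inequality [2, 3] can certify a given posterior, and it can also serve as a training objective. Tolstikhin and Seldin [1] proved the PAC-Bayes-Empirical-Bernstein (PB-EB) inequality, in which the complexity term is scaled by the empirical variance. As a certificate it is never much worse than the PAC-Bayes-kl inequality and can be far better. They named its minimization as a main direction for further work.

For a class of $N$ hypotheses, minimizing a bound of this type leads to the oracle inequality of Maurer and Pontil [4]. With probability at least $1-\delta$,

$$\text{excess loss}\ \le\ C\left(\sigma_*\sqrt{\frac{\ln(N/\delta)}{n}}+\frac{\ln(N/\delta)}{n}\right),\tag{1}$$

where $\sigma_*^2$ is the variance of the loss of a best hypothesis. The learner must be given $\delta$. If $\sigma_*^2$ is replaced by the best expected loss, which is the quantity that the kl inequality exploits, then empirical risk minimization satisfies (1) for all $\delta$ simultaneously, and hence also in expectation. One might hope that a sharper bound or a better algorithm would do the same for the variance.

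Later work does not settle this. Sharper certificates appear in [5, 6], and Jang et al. [6] obtain the leading constant $\sqrt2$. Duchi and Namkoong [7] give a convex form of variance penalization, again tuned to $\delta$. Bennouna and Van Parys [8] prove that variance penalization is the least conservative certificate at subexponential confidence levels. This concerns the reported bound rather than the excess loss. Xiao et al. [9] prove a weighted minimax optimality of pessimism in offline bandits, where the uncertainty comes from unequal sample counts.

In this work we bound what any learner can achieve.

- We prove that a fast rate at confidence $\delta_0$ is paid for at every other confidence level (Theorem 1). We match this with a family of learners built from the PB-EB bound (Theorem 2).
- We deduce the optimal leading constants at fixed confidence and in expectation, and the optimal order of $C$ in (1) when $\delta$ is unknown. We also show that our family matches every monotone PAC-Bayesian oracle inequality up to a factor arbitrarily close to 4 and explicit remainder terms (Corollaries 1–4).
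- For classes of fixed size we characterize the attainable oracle inequalities exactly, in the moderate-deviation limit (Theorem 3).

Related phenomena are known in other problems. Devroye et al. [10] show that sub-Gaussian mean estimators for heavy-tailed data must depend on $\delta$. Our losses are bounded, and the obstruction comes from having to choose between hypotheses. A $\sqrt{\log}$ price for adaptation in expectation goes back to Lepskii [11] and Brown and Low [12], and appears in stochastic optimization [13] and online learning [14]. The order $\sqrt{\ln n}$ for two hypotheses in Corollary 3 has the same two-point mechanism. Theorem 3 is in the spirit of characterizations of attainable regret in online prediction [15–17]. To our knowledge, the polynomial factor, the sharp constants, and the characterization are new.

Section 2 gives definitions and background, Section 3 states the results, Section 4 proves Theorems 1 and 2, and Section 5 concludes. The remaining proofs are in the appendices.

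## 2 Problem Setting and Background

### 2.1 Notations and Definitions

Let $S=(Z_1,\dots,Z_n)$, $n\ge2$, be an i.i.d. sample from an unknown distribution $\mathcal D$. Each hypothesis $h\in\mathcal H$ has a loss $\ell_h(Z)\in[0,1]$ with mean $L(h)$, variance $\mathbb V(h)$, empirical mean $L_n(h)$, and unbiased empirical variance $\mathbb V_n(h)$. We take $\mathcal H$ countable to avoid measurability questions. For a distribution $\rho$ over $\mathcal H$, the Gibbs rule $G_\rho$ has losses $L(G_\rho)=\mathbb E_\rho[L(h)]$ and $L_n(G_\rho)=\mathbb E_\rho[L_n(h)]$. We write

$$\sigma(\rho)^2=\mathbb E_\rho[\mathbb V(h)],\qquad \sigma_n(\rho)^2=\mathbb E_\rho[\mathbb V_n(h)],$$

and identify $h$ with the point mass at $h$.

A *learner* maps the sample, and possibly independent randomness, to a distribution $\hat\rho$ over $\mathcal H$. It may use $n$, the losses, and a fixed prior $\pi$, but not $\mathcal D$. Its *regret* against $\rho$ is

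$$R(\rho)=L(G_{\hat\rho})-L(G_\rho).$$

The comparator $\rho$ may depend on $\mathcal D$ but not on $S$. For finite $\mathcal H$, we let $R_*\ge0$ denote the regret against a best hypothesis.

Our lower bounds use the problem in which $Z\in[0,1]^{\mathcal H}$ is the vector of losses itself. This is regression with absolute loss, coordinate predictors, and target zero.

### 2.2 The PAC-Bayes-Empirical-Bernstein bound

The PB-EB inequality [1, Theorem 4] implies that with probability at least $1-\delta$, for all $\rho$,

$$L(G_\rho)\le L_n(G_\rho)+O\left(\sigma_n(\rho)\sqrt{K_\delta/n}+K_\delta/n\right),$$

where $K_\delta=\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)+O(\ln\ln n)$. We use the same three ingredients as [1]. The first is the change of measure lemma.

**Lemma 1** ([1, Lemma 1]). *If $\mathbb E[e^{f(h,S)}]\le1$ for every $h$, then with probability at least $1-\delta$, all $\rho$ satisfy $\mathbb E_\rho[f(h,S)]\le\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)$.*

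The other two are Bernstein's moment bound [18] and the self-bounding inequality for the empirical variance ([4]; [1, Eq. (9)]):

$$\mathbb E\exp\left(\lambda n\big(L(h)-L_n(h)\big)-\frac{\lambda^2n\mathbb V(h)}{2(1-\lambda/3)}\right)\le1,\qquad 0<\lambda<3,\tag{2}$$

$$\mathbb E\exp\left(\lambda n\big(\mathbb V(h)-\mathbb V_n(h)\big)-\frac{\lambda^2n^2\mathbb V(h)}{2(n-1)}\right)\le1,\qquad\lambda>0.\tag{3}$$

### 2.3 Deviations of a fixed comparator

For fixed $\rho$ and $x>0$, each of the following holds with probability at least $1-e^{-x}$:

$$L_n(G_\rho)\le L(G_\rho)+\sigma(\rho)\sqrt{\frac{2x}n}+\frac{x}{3n},\qquad \sigma_n(\rho)\le\sigma(\rho)+\sqrt{\frac{2x}n}.\tag{4}$$

The first is Bernstein's inequality, since $\mathrm{Var}(\mathbb E_\rho[\ell_h])\le\sigma(\rho)^2$. For the second, $U=2\sigma_n(\rho)^2$ is a U-statistic of order two with kernel in $[0,1]$. Hoeffding [19, Section 5] gives $\mathbb P(U\ge q)\le e^{-\lfloor n/2\rfloor\mathrm{kl}(q\|\mathbb EU)}$ for $q\ge\mathbb EU$, and the binary relative entropy satisfies $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$.

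## 3 Main Results

### 3.1 A lower bound for every learner

Our key result relates two guarantees, which may be stated at different confidence levels.

**Theorem 1.** *Let $\mathcal H=\{h_0,\dots,h_M\}$ with $M\ge1$, let $\sigma\in(0,\frac12]$, and let $\delta_0,\delta\in(0,1)$. Let $u>0$ be such that $\gamma=e^{-u^2/2}$ satisfies*

$$2\gamma+\sqrt{\delta_0+\gamma}+\max(\delta,\gamma)<1.\tag{5}$$

*(For $\delta_0,\delta\le\frac13$ one can take $u=3$.) Suppose that a learner and numbers $r_0,r\ge0$ satisfy:*

*(a) $\mathbb P(R_*>r_0)\le\delta_0$ whenever $h_0$ is optimal and $\mathbb V(h_0)=0$;*

*(b) $\mathbb P(R_*>r)\le\delta$ whenever some $h_j$, $j\ge1$, is optimal and $\mathbb V(h_j)\le\sigma^2$.*

*Then*

$$\big(\sqrt{r_0}+\sqrt r\big)^2\ \ge\ \sigma\tanh\left(\frac{\big(\sqrt{2\ln(M/\delta_0)}-u\big)_++\big(\sqrt{2\ln(1/\delta)}-u\big)_+}{\sqrt n}\right).\tag{6}$$

When $r_0$ is small, the term $\ln(1/\delta_0)$ must appear in $r$, however modest the confidence required in (b). Protection against a rare event on one problem therefore raises the typical regret on another.

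### 3.2 A matching family of learners

We index confidence levels by $x=\ln(1/\delta)$. Fix $c\in(1,2]$ and put

$$\nu=\lceil\log_c\sqrt n\rceil+1,\qquad K(\rho)=\mathrm{KL}(\rho\|\pi)+\ln(3\nu).$$

Choose a nonempty set $\mathcal I\subseteq(0,n]$ of levels and a function $g:\mathcal I\to[0,\infty)$. The value $g(y)$ is the additional regret we accept at level $y$ against a comparator of zero variance. Define

$$\mathrm{pen}(\rho)=\sup_{y\in\mathcal I}\left[\sigma_n(\rho)\sqrt{\frac{2c(K(\rho)+y)}n}-g(y)-\frac{2y}n\right]+\frac{4K(\rho)}n.$$

Let $\hat\rho_g$ minimize $L_n(G_\rho)+\mathrm{pen}(\rho)$ to within $1/n$. If $\mathcal I$ is a single point, this amounts to minimizing a PB-EB bound.

**Theorem 2.** *For every $\mathcal D$, comparator $\rho$, and $x\in\mathcal I$, with probability at least $1-e^{-x}$ the learner $\hat\rho_g$ satisfies*

$$R(\rho)\le\sigma\sqrt{\frac{2(x+\ln3)}n}+g(x)+\sup_{y\in\mathcal I}\left[\sigma\sqrt{\frac{2c(K+y)}n}-g(y)\right]+\frac{9(K+x)}n,\tag{7}$$

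*where $\sigma=\sigma(\rho)$ and $K=K(\rho)$.*

### 3.3 Consequences

In the asymptotic statements all parameters may vary with $n$, and $A\ll B$ means $A/B\to0$. We start with prescribed confidence levels.

**Corollary 1.** *Let $\delta_0\le\delta\le\frac13$ and $\Lambda=2\ln(M/\delta_0)$, and assume $\ln\ln n\ll\Lambda\ll n\sigma^2$. Every learner that satisfies (a) and (b) with $r_0=O(\Lambda/n)$ has*

$$r\ge(1-o(1))\,\frac{\sigma}{\sqrt n}\left(\sqrt{2\ln\frac M{\delta_0}}+\sqrt{2\ln\frac1\delta}\right).$$

*A learner $\hat\rho_g$ with $r_0=O(\Lambda/n)$ attains this up to a factor $1+o(1)$.*

Thus, among learners with the fast rate, minimizing a PB-EB bound is optimal including the leading constant. Without a prescribed $\delta$, a polynomial factor is lost.

**Corollary 2.** *Let $n\ge500$ and $2\le N\le e^n$. Let $C_{n,N}$ be the infimum of the constants $C$ for which one learner satisfies (1) for all problems with $N$ hypotheses and all $\delta\in(0,1)$. There is an absolute constant $C_0$ such that*

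$$\frac1{48}\left(\frac n{\ln N}\right)^{1/4}\le C_{n,N}\le C_0\left(\frac n{\ln N}\right)^{1/4}.$$

In expectation the loss is logarithmic, and we can identify its constant.

**Corollary 3.** *(i) For $\mathcal I=(0,n]$ and $g(y)=2e^{y/c}/n$, every $\mathcal D$ and $\rho$ satisfy, in the notation of Theorem 2,*

$$\mathbb E[R(\rho)]\le c\,\sigma\sqrt{\frac{2K+\ln(1+n\sigma^2)}n}+\frac{3\sigma}{\sqrt n}+\frac{9K+9+2c/(c-1)}n.$$

*(ii) Let $|\mathcal H|=M+1$, $\sigma\in(0,\frac12]$, and $\Lambda=2\ln M+\ln(1+n\sigma^2)$, and assume $\ln\ln n\ll\Lambda\ll n\sigma^2$. Suppose a learner has $\mathbb E[R_*]=O(\Lambda/n)$ uniformly over problems with $\sigma_*=0$. Then on some problem with $\sigma_*\le\sigma$ it has*

$$\mathbb E[R_*]\ge(1-o(1))\,\sigma\sqrt{\Lambda/n}.$$

Part (i), with the uniform prior and $c\to1$ slowly, matches part (ii). In particular, with two hypotheses any learner that has the fast rate in expectation suffers expected regret at least $(\frac12-o(1))\sqrt{\ln n/n}$ on some problem. Empirical risk minimization always achieves $O(1/\sqrt n)$. So although using the variance in a certificate costs little, using it to learn at the fast rate costs an unbounded factor elsewhere.

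The next corollary shows that little is gained by looking beyond the family $\hat\rho_g$.

**Corollary 4.** *Let $\mathcal I\subseteq[\ln3,n]$, and let $B(\sigma,k,x)\ge0$ be nondecreasing in $\sigma$ and $k$. Suppose some learner satisfies*

$$\mathbb P\Big(R(\rho)>B\big(\sigma(\rho),\mathrm{KL}(\rho\|\pi),x\big)\Big)\le e^{-x}$$

*for all problems, priors, comparators, and $x\in\mathcal I$. Then for each $\eta>0$ there is a $g$ for which the right hand side of (7) is at most*

$$\sqrt c\,\Big[(1+\eta)B(\sigma,k+2,x)+(1+\eta^{-1})B(0,2,x)\Big]+O\left(\sigma\sqrt{\frac{\ln(3\nu)}n}+\frac{K+x}n\right),$$

*where $k=\mathrm{KL}(\rho\|\pi)$ and the implied constant is absolute.*

For $\eta=1$ the bracket is at most $4B(\sigma,k+2,x)$. For small $\eta$ it is close to $B(\sigma,k+2,x)$ wherever $B(0,2,x)$ is negligible in comparison.

### 3.4 The exact frontier for classes of fixed size

For classes of fixed size we can remove the factor 4. Fix a finite set $\mathcal J\subset(0,\infty)$ and a sequence $s=s_n$ with $1\ll s\ll n$. Let $b:[0,\frac12]\times\mathcal J\to[0,\infty)$ be continuous.

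Call $b$ *attainable* if for every $m$ and $\varepsilon>0$ there is a learner such that, for all sufficiently large $n$,

$$\mathbb P\left(R(h)>\big(b(\sigma(h),x)+\varepsilon\big)\sqrt{s/n}\right)\le e^{-sx}\tag{8}$$

for every problem with $m$ hypotheses, every $\mathcal D$, every $h\in\mathcal H$, and every $x\in\mathcal J$.

**Theorem 3.** *The function $b$ is attainable if and only if*

$$\mathbb E\big[b(\sigma,x)\big]\ \ge\ \mathbb E\sqrt{2x\big((a-\mathbb E[a])^2+\sigma^2-a^2\big)}\tag{9}$$

*for every finitely supported random triple $(\sigma,a,x)$ with $|a|\le\sigma\le\frac12$ and $x\in\mathcal J$.*

Three special cases illustrate the condition.

- A constant triple with $a=0$ shows that $b(\sigma,x)\ge\sigma\sqrt{2x}$ is necessary.
- For every $\lambda>0$, the function $b=\lambda\sigma^2/2+x/\lambda$ satisfies (9), because $\sqrt{2xv}\le\lambda v/2+x/\lambda$. Hence the value $\sigma\sqrt{2x}$ can be attained at any one chosen point with $\sigma>0$.
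- Give the triple $(\sigma,\sigma,x)$ weight $p$ and the triple $(0,0,y)$ weight $1-p$. If $b(0,y)=0$, then letting $p\to0$ forces $b(\sigma,x)\ge\sigma(\sqrt{2x}+\sqrt{2y})$.

The function $2\sigma\sqrt{2x}$ satisfies (9) when $\mathcal J=\{x\}$, since the square root in (9) is at most $\sqrt{2x}\,(\sigma+\mathbb E[\sigma])$. So even at a single known confidence level, the fast rate costs exactly a factor of two in this regime.

## 4 Proofs

### 4.1 Proof of Theorem 1

Write $d_0$ and $d_1$ for the two positive parts in (6), in that order. Put

$$\beta=\frac{d_0}{\sqrt n},\qquad\beta_1=\frac{d_0+d_1}{\sqrt n},\qquad\Delta=\sigma\tanh\beta_1.$$

Suppose (6) fails. Then there is $\tau\in(0,1)$ with $r_0<\tau^2\Delta$ and $r<(1-\tau)^2\Delta$.

*The construction.* Let $h_0$ have the constant loss $\frac12-\tau\Delta$. For $j\ge1$, let $h_j$ have loss $\frac12-\sigma\zeta_j$, where $\zeta_1,\dots,\zeta_M$ are independent signs. Let $P_0$ be the law of the sample when all signs are fair. Let $P_{j,\theta}$ be its law when $\zeta_j=\pm1$ with probabilities proportional to $e^{\pm\theta}$ and the other signs are fair. These laws also include the learner's independent randomness.

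Consider the event $E=\{\hat\rho(h_0)\le1-\tau\}$. Under $P_0$, the hypothesis $h_0$ is optimal, and $R_*\ge\tau^2\Delta$ on $E$. Under $P_{j,\beta_1}$, the hypothesis $h_j$ is optimal with expected loss $\frac12-\Delta$, and $R_*\ge(1-\tau)^2\Delta$ on $E^c$. By (a) and (b),

$$P_0(E)\le\delta_0,\qquad P_{j,\beta_1}(E^c)\le\delta\quad\text{for all }j.\tag{10}$$

We transfer both bounds to the intermediate laws $P_{j,\beta}$.

*Likelihood ratios.* Let $T_j$ be the sum of the $n$ observed values of $\zeta_j$, and let

$$F_j=\{|T_j-n\tanh\beta|\le u\sqrt n\}.$$

Hoeffding's inequality gives $P_{j,\beta}(F_j^c)\le2\gamma$. With $\psi=\ln\cosh$,

$$\ln\frac{dP_{j,\beta}}{dP_{j,\theta}}=(\beta-\theta)(T_j-n\tanh\beta)+n\big[\psi(\theta)-\psi(\beta)-(\theta-\beta)\psi'(\beta)\big].$$

Since $\psi''\le1$, on $F_j$ this is at most $ud+d^2/2$, where $d=\sqrt n|\beta-\theta|$. If $d=(\sqrt{2y}-u)_+$, then $e^{ud+d^2/2}=\max(1,\gamma e^y)$. Taking $\theta=0$ and $\theta=\beta_1$, we obtain on $F_j$

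$$\frac{dP_{j,\beta}}{dP_0}\le\max\left(1,\frac{\gamma M}{\delta_0}\right),\qquad\frac{dP_{j,\beta}}{dP_{j,\beta_1}}\le\max\left(1,\frac\gamma\delta\right).\tag{11}$$

The second bound and (10) give $P_{j,\beta}(E^c\cap F_j)\le\max(\delta,\gamma)$.

For the event $E$ we use a truncated second moment, as in sparse detection [20]. Under $P_0$ the variables $W_j=\mathbb 1_{F_j}\,dP_{j,\beta}/dP_0$ are independent and have means at most one. By (11), their average $\bar W$ satisfies

$$\mathbb E_0[\bar W^2]\le\frac{M-1}M+\frac1M\max\left(1,\frac{\gamma M}{\delta_0}\right)\le1+\frac\gamma{\delta_0}.$$

The Cauchy–Schwarz inequality and (10) now yield

$$\frac1M\sum_jP_{j,\beta}(E\cap F_j)=\mathbb E_0[\bar W\mathbb 1_E]\le\sqrt{\delta_0+\gamma}.$$

The events $F_j^c$, $E\cap F_j$, and $E^c\cap F_j$ cover the sample space. Adding their probabilities and averaging over $j$ gives $1\le2\gamma+\sqrt{\delta_0+\gamma}+\max(\delta,\gamma)$, which contradicts (5). $\square$

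### 4.2 Proof of Theorem 2

We need a PB-EB inequality with leading constant close to $\sqrt2$. The one in [6] has an overhead of order $\ln n$, which would change the constant in Corollary 3. We therefore derive a version with overhead $\ln\ln n$. Combining moment bounds by Hölder's inequality is a standard device; see, for example, [5].

**Lemma 2.** *For $x>0$, with probability at least $1-e^{-x}/3$, all $\rho$ satisfy*

$$L(G_\rho)\le L_n(G_\rho)+\sigma_n(\rho)\sqrt{\frac{2c(K(\rho)+x)}n}+\frac{4(K(\rho)+x)}n.$$

*Proof.* Fix $h$ and $t\ge1$, and put

$$U_1=n\big(L(h)-L_n(h)\big)-\frac{n\mathbb V(h)}{2(t+1)},\qquad U_2=\frac{n\mathbb V(h)}{2(t+1)}-\frac{n\mathbb V_n(h)}{2t}.$$

Inequality (2) with $\lambda=1/(t+\frac43)$ gives $\mathbb E[e^{U_1/(t+4/3)}]\le1$. Inequality (3) with $\lambda=1/(t+1)$, together with $n\le2(n-1)$, gives $\mathbb E[e^{2tU_2/(t+1)}]\le1$. Hence $\mathbb E[e^{U_2}]\le1$ by Jensen's inequality. By Hölder's inequality, $\mathbb E[e^{(U_1+U_2)/(t+7/3)}]\le1$.

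Apply Lemma 1 with a union bound over $t\in\{1,c,\dots,c^{\nu-1}\}$. With the stated probability, for all these $t$ and all $\rho$,

$$L(G_\rho)-L_n(G_\rho)\le\frac{\sigma_n(\rho)^2}{2t}+\left(t+\frac73\right)q,\qquad q=\frac{K(\rho)+x}n.$$

Let $t_*=\sigma_n(\rho)/\sqrt{2q}$. Since $\sigma_n(\rho)^2\le\frac12$ and $q\ge1/n$, we have $t_*\le\sqrt n$.

If $t_*\ge1$, some grid point is within a factor $\sqrt c$ of $t_*$, and it gives the bound $\sigma_n(\rho)\sqrt{2cq}+\frac73q$. If $t_*<1$, the point $t=1$ gives the bound $\sigma_n(\rho)\sqrt{q/2}+\frac{10}3q$. $\square$

*Proof of Theorem 2.* Put $x'=x+\ln3$. With probability at least $1-e^{-x}$, Lemma 2 and both inequalities (4) at level $x'$ hold. Taking $y=x$ in the penalty of $\hat\rho_g$, and then using its near-minimality, we get

$$L(G_{\hat\rho_g})\le L_n(G_{\hat\rho_g})+\mathrm{pen}(\hat\rho_g)+g(x)+\frac{6x}n\le L_n(G_\rho)+\mathrm{pen}(\rho)+g(x)+\frac{6x+1}n.$$

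Since $c\le2$, we have $\sqrt{2x'}\sqrt{2c(K+y)}\le2(x'+K+y)$. The second inequality in (4) therefore implies

$$\mathrm{pen}(\rho)\le\sup_{y\in\mathcal I}\left[\sigma\sqrt{\frac{2c(K+y)}n}-g(y)\right]+\frac{6K+2x'}n.$$

Bound $L_n(G_\rho)$ by the first inequality in (4). The remaining terms sum to $(6K+6x+1+\frac73x')/n$. This is at most $9(K+x)/n$, because $K\ge\ln6$. $\square$

## 5 Conclusions and future work

At a prescribed confidence level, and in the range of Corollary 1, minimizing a PB-EB bound with leading constant $\sqrt2$ is asymptotically optimal among learners with the fast rate. No learner that returns a Gibbs rule can give the same guarantee at all confidence levels, or in expectation, without the costs found in Corollaries 2 and 3.

Theorem 3 is asymptotic and keeps the size of the class fixed. When $\mathrm{KL}(\rho\|\pi)$ and $\ln(1/\delta)$ are comparable and the fast rate is not required, we determine the frontier only up to the factor 4 and the remainder terms of Corollary 4. Finding it exactly remains open. Our lower bounds also leave open what can be gained from predictors outside the class or from curvature of the loss.

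## A Proofs of the corollaries

*Proof of Corollary 1.* Apply (6) with $u=3$. The argument of $\tanh$ tends to zero, $\Lambda\to\infty$, and $r_0\ll\sigma\sqrt{\Lambda/n}$. This gives the lower bound.

For the upper bound, use (7) with the uniform prior, $\mathcal I=\{\ln(1/\delta),\ln(1/\delta_0)\}$, and $g=0$. Let $c\to1$ slowly enough that $\ln\nu\ll\Lambda$. $\square$

*Proof of Corollary 2.* Put $\kappa=\ln N$ and $\epsilon=(\kappa/n)^{1/4}\le1$.

For the lower bound, let $y=\sqrt{n\kappa}=n\epsilon^2$, so that $y\ge\max(\kappa,18)$. Apply Theorem 1 with $M=N-1$, $\sigma=\frac12$, $\delta_0=e^{-y}$, $\delta=\frac13$, and $u=3$. Since $\ln3\le2\kappa$, inequality (1) lets us take $r_0=2C\epsilon^2$ and $r=4C\epsilon^2$. Also $\sqrt{2y}-3\ge\sqrt{y/2}$. Hence

$$12C\epsilon^2\ge\big(\sqrt{r_0}+\sqrt r\big)^2\ge\tfrac12\tanh(\epsilon/\sqrt2)\ge\epsilon/4.$$

For the upper bound, take the uniform prior, $c=2$, $\mathcal I=(0,n]$, and $g(y)=y/(\epsilon n)$. The supremum in (7) is at most $2\sigma\sqrt{K/n}+\epsilon\sigma^2$. We have

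$$\epsilon\sigma^2\le\epsilon^{-1}\sigma\sqrt{\kappa/n},\qquad K=\kappa+\ln(3\nu)=O(\kappa/\epsilon),$$

where the second estimate uses $\kappa/\epsilon=n^{1/4}\kappa^{3/4}$. So (7) implies (1) with $C=O(1/\epsilon)$ for $\delta\ge e^{-n}$. For smaller $\delta$, inequality (1) is trivial once $C\ge1$. $\square$

*Proof of Corollary 3.* (i) Put $y_*=\frac c2\ln(1+n\sigma^2)$. For $z\ge0$,

$$g(y_*+z)\ge\frac{2\sigma}{\sqrt n}e^{z/c}\ge4\sigma\sqrt{\frac z{cn}}\ge\sigma\sqrt{\frac{2cz}n}.$$

By subadditivity of the square root, the supremum in (7) is at most

$$\sigma\sqrt{\frac{2c(K+y_*)}n}\le c\,\sigma\sqrt{\frac{2K+\ln(1+n\sigma^2)}n}.$$

After this substitution, the right hand side of (7) is increasing in $x$ and exceeds one for $x>n$. The bound therefore holds for all $x>0$. Consequently $R(\rho)$ is stochastically dominated by that expression evaluated at a standard exponential variable $x$. Take expectations, using $\mathbb E[e^{x/c}]=c/(c-1)$ and $\mathbb E\sqrt{2(x+\ln3)}\le3$.

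(ii) Let $\bar r$ be the worst expected regret over problems with $\sigma_*\le\sigma$. Put

$$\omega=\ln\frac{n\sigma^2}\Lambda\to\infty,\qquad\delta_0=\omega e^{-\omega/2}\to0.$$

Since $R_*\ge0$, Markov's inequality gives (a) with $r_0=O(\Lambda/(n\delta_0))=O(\omega^{-1}\sigma\sqrt{\Lambda/n})$. For any fixed $\delta<1$, it also gives (b) with $r=\bar r/\delta$.

Condition (5) eventually holds for a fixed $u$ depending only on $\delta$. Since $\omega\le\Lambda$ eventually,

$$2\ln(M/\delta_0)=2\ln M+\ln(n\sigma^2)-\ln\Lambda-2\ln\omega=(1-o(1))\Lambda.$$

Theorem 1 yields $\bar r\ge(\delta-o(1))\sigma\sqrt{\Lambda/n}$. Now let $\delta\to1$. $\square$

*Proof of Corollary 4.* Fix $\sigma\in(0,\frac12]$, $k\ge0$, and $x,y\in\mathcal I$. Take $M=\lceil e^k\rceil$, $\pi(h_0)=\frac12$, and $\pi(h_j)=\frac1{2M}$ for $j\ge1$. Theorem 1 applies with

$$u=3,\quad\delta_0=e^{-y},\quad\delta=e^{-x},\quad r_0=B(0,2,y),\quad r=B(\sigma,k+2,x).$$

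Using $\tanh t\ge t-t^2$ for $t\ge0$ and $(\sqrt{r_0}+\sqrt r)^2\le(1+\eta)r+(1+\eta^{-1})r_0$, we obtain

$$\sigma\frac{\sqrt{2(k+y)}+\sqrt{2x}}{\sqrt n}\le(1+\eta)B(\sigma,k+2,x)+(1+\eta^{-1})B(0,2,y)+\frac{6\sigma}{\sqrt n}+\frac{2(k+x+y)}n.\tag{12}$$

This is trivially true for $\sigma=0$ as well. Choose

$$g(y)=\sqrt c\,\big[(1+\eta^{-1})B(0,2,y)+2y/n\big].$$

In (7), separate $\ln3$ and $\ln(3\nu)$ from the square roots by subadditivity, and apply (12) multiplied by $\sqrt c$. All terms depending on $y$ cancel against $g(y)$, and the claim follows. $\square$

## B Proof of Theorem 3

Write $\alpha=\sqrt{s/n}$, so that $\alpha\to0$. We use two classical results [21].

- **KKM lemma.** Let closed subsets $C_i$ of a simplex be indexed by its vertices. If every point $w$ lies in some $C_i$ with $w_i>0$, then the sets have a common point.
- **Kakutani's theorem.** A correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point.

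### B.1 Sufficiency

*The learner.* Let $v_h\in\mathbb R^n$ have coordinates $(\ell_h(Z_i)-L_n(h))/\sqrt n$, so that $\|v_h\|\le\frac12$. Let $v_\rho=\mathbb E_\rho[v_h]$, and define

$$\Phi_{h,x}(\rho)=\frac{L_n(G_\rho)-L_n(h)}\alpha+\sqrt{2x}\,\|v_\rho-v_h\|-b(\|v_h\|,x).$$

Let $w$ be a distribution on $\mathcal H\times\mathcal J$ with first marginal $\rho$. Choose a unit vector $e$ with $v_\rho=\|v_\rho\|e$. Draw $(h,x)$ from $w$, and set $\sigma=\|v_h\|$ and $a=\langle v_h,e\rangle$. Then

$$(a-\mathbb E[a])^2+\sigma^2-a^2=\|v_h-v_\rho\|^2.$$

The first term of $\Phi_{h,x}(\rho)$ averages to zero under $w$, so (9) gives $\mathbb E_w[\Phi_{h,x}(\rho)]\le0$. Thus some $(h,x)$ in the support of $w$ has $\Phi_{h,x}(\rho)\le0$.

By the KKM lemma, there is a $\rho$ with $\Phi_{h,x}(\rho)\le0$ for all $(h,x)$. The learner returns the first distribution $\hat\rho$, in a fixed enumeration of those with rational weights, for which all $\Phi_{h,x}(\hat\rho)<\varepsilon/2$.

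*Its regret.* Fix $h$, $x$, and $\eta>0$, and put

$$\Xi(\rho)=\big(L(G_\rho)-L(h)-L_n(G_\rho)+L_n(h)\big)/\alpha.$$

Take a finite $\eta$-net of the simplex in the $\ell_1$ norm. For large $n$, uniformly in $\mathcal D$, each of the following fails with probability at most $e^{-sx}/3$.

1. Every $\rho$ in the net has $\Xi(\rho)\le\sqrt{2x\,\mathrm{Var}(\mathbb E_{h'\sim\rho}[\ell_{h'}]-\ell_h)}+\eta$. This follows from Bernstein's inequality and a union bound, since $s\to\infty$ and $\alpha\to0$.
2. Every $h'$ has $|L(h')-L_n(h')|\le\alpha\sqrt x$. Hoeffding's inequality bounds the failure probability by $2me^{-2sx}$.
3. Every $\langle v_{h'},v_{h''}\rangle$ is within $\eta^2/4$ of $\mathrm{Cov}(\ell_{h'},\ell_{h''})$. Hoeffding's inequality bounds the failure probability by $e^{-\Omega(n)}$.

By item 2, $\Xi$ is $\sqrt x$-Lipschitz in the $\ell_1$ norm. By item 3, the standard deviation in item 1 is within $\eta$ of $\|v_\rho-v_h\|$, and $\sigma(h)$ is within $\eta$ of $\|v_h\|$. Hence $\Xi(\rho)\le\sqrt{2x}\|v_\rho-v_h\|+O(\eta)$ for every $\rho$, and

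$$R(h)/\alpha\le\Phi_{h,x}(\hat\rho)+b(\|v_h\|,x)+O(\eta).$$

Since $b$ is uniformly continuous, a small enough $\eta$ gives (8).

### B.2 Necessity

Suppose (9) fails for some random triple. By continuity we may shrink $\sigma$ and $a$ slightly and assume $\sigma<\frac12$.

*Step 1: realizing the triple by bounded variables.* Split each atom into $k$ atoms of equal weight. This gives triples $(\sigma_i,a_i,x_i)$ with weights $0<w_i^*\le1/k$, for $i=1,\dots,m$.

Let $\xi$ be a fair sign. Independently of $\xi$, let $\zeta_i$ be independent signs with $\sigma_i\mathbb E[\zeta_i]=a_i$. Put

$$f_i=\sigma_i\xi\zeta_i,\qquad f_w=\sum_iw_if_i,\qquad\bar a=\sum_iw_i^*a_i.$$

The $f_i$ are centered, and in $L^2$ we have

$$\|f_i\|=\sigma_i,\qquad\|f_{w^*}-\bar a\xi\|^2\le\frac1k,\qquad\|f_i-\bar a\xi\|^2=(a_i-\bar a)^2+\sigma_i^2-a_i^2.$$

Define continuous concave functions on the simplex by

$$\Gamma_i(w)=b(\sigma_i,x_i)-\sqrt{2x_i}\,\|f_w-f_i\|.$$

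For $k$ large enough, the failure of (9) gives

$$\sum_iw_i^*\Gamma_i(w^*)<0.\tag{13}$$

*Step 2: choosing the means.* For $\mu\in\mathbb R^m$, let $A(\mu)$ be the set of probability vectors $w$ with

$$\langle\mu,w\rangle-\mu_i\le\Gamma_i(w)\quad\text{for all }i.$$

Choose $T$ with $T\min_iw_i^*>\max b$. We claim that $A(\mu)$ is empty for some $\mu\in[0,T]^m$.

Otherwise Kakutani's theorem applies to

$$(\mu,w)\ \mapsto\ \Big(\arg\max_{\mu'\in[0,T]^m}\langle\mu',w-w^*\rangle\Big)\times A(\mu).$$

Let $(\mu,w)$ be a fixed point. If $w\ne w^*$, there are $i,j$ with $w_i<w_i^*$ and $w_j>w_j^*$, so $\mu_i=0$ and $\mu_j=T$. Then $\langle\mu,w\rangle-\mu_i\ge Tw_j^*>\Gamma_i(w)$, which contradicts $w\in A(\mu)$. If $w=w^*$, averaging the inequalities defining $A(\mu)$ with weights $w^*$ contradicts (13). This proves the claim.

Fix $\mu$ with $A(\mu)$ empty. By compactness there is $\varepsilon>0$ such that every $w$ has an index $i$ with

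$$\langle\mu,w\rangle-\mu_i+\sqrt{2x_i}\,\|f_w-f_i\|>b(\sigma_i,x_i)+4\varepsilon.\tag{14}$$

*Step 3: changing the measure.* Suppose a learner satisfies (8) for this $m$ and $\varepsilon$. Let $\mathcal D_0$ be the law of the losses

$$\ell_i=\tfrac12+f_i+\alpha\mu_i,$$

which lie in $[0,1]$ for large $n$. Cover the simplex by finitely many $\ell_1$ balls of radius $\varepsilon/(T+\max_i\sqrt{2x_i})$. Along a subsequence of sample sizes, $\hat\rho$ falls in one fixed ball $\mathcal B$ with $\mathcal D_0^n$-probability at least some $p>0$. Let $w^\circ$ be the center of $\mathcal B$, and let $i$ satisfy (14) at $w^\circ$.

Put $\phi=(f_{w^\circ}-f_i)/\|f_{w^\circ}-f_i\|$, with $\phi=0$ if the norm vanishes. Choose $\theta>0$ with $\sqrt{2x_i}-\varepsilon<\theta<\sqrt{2x_i}$. The function $\phi$ is bounded and centered, so for large $n$

$$d\mathcal D_1=(1+\theta\alpha\phi)\,d\mathcal D_0$$

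defines a distribution. Under $\mathcal D_1$, the regret of an output $w$ against hypothesis $i$ is

$$\alpha\big(\langle\mu,w\rangle-\mu_i+\theta\langle f_w-f_i,\phi\rangle\big).$$

By (14) and the choices of the radius and of $\theta$, this exceeds $\alpha(b(\sigma_i,x_i)+2\varepsilon)$ for all $w\in\mathcal B$. The standard deviation of $\ell_i$ under $\mathcal D_1$ tends to $\sigma_i$. Hence (8) requires $\mathcal D_1^n(\hat\rho\in\mathcal B)\le e^{-sx_i}$ for large $n$.

Under $\mathcal D_0^n$, however, the log-likelihood ratio $\ln(d\mathcal D_0^n/d\mathcal D_1^n)$ has mean at most $s\theta^2/2+o(s)$ and variance $O(s)$. By Chebyshev's inequality, it is at most $s\theta^2/2+o(s)$ with probability tending to one. Along the subsequence,

$$\mathcal D_1^n(\hat\rho\in\mathcal B)\ge(p-o(1))\,e^{-s\theta^2/2-o(s)}.$$

Since $\theta^2/2<x_i$ and $s\to\infty$, this is a contradiction. $\square$
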